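# The Exponential Cost of Approximating Robustness for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum adversarial distortion of a ReLU network with $n$ neurons can be found by solving one convex program for each of $2^n$ activation patterns. Weng et al. (2018) showed that, under the Exponential Time Hypothesis (ETH), a $0.99\ln n$-approximation in the $\ell_1$ norm cannot be computed in time $2^{o(n^c)}$ for some $c>0$. We show how far this lower bound can be raised.

1. Under the randomized Strong ETH (SETH), no algorithm with running time $2^{(1-1/L-\varepsilon)n}$ achieves *any* finite ratio on networks with a fixed number $L\ge2$ of hidden layers and skip connections.
2. The saving $1/L$ is correct up to a factor that tends to 2. A randomized algorithm achieves a ratio depending only on $L$ in time $2^{(1-\gamma)n}$, with $\gamma\sim 1/(2L)$.
3. Without skip connections, a randomized algorithm achieves an absolute constant ratio in time $2^{(1-\delta)n}$ at *every* depth, for an absolute $\delta>0$.

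These results hold in every $\ell_p$ norm. In contrast, under SETH the exact $\ell_1$ problem admits no exponential improvement on $2^n$, even with one hidden layer. Our approximation constants are large, and the algorithms are of theoretical interest.

## 1 Introduction

A classifier is robust at a point if no small perturbation changes its decision. The size $r_0$ of the smallest perturbation that does so is the *minimum adversarial distortion*. Fast-Lin and Fast-Lip (Weng et al., 2018) bound $r_0$ from below in polynomial time, with no guarantee that the bound is close to $r_0$.

Weng et al. also asked what such a guarantee would cost. Their Corollary 3.2 excludes, under ETH, a $(1-o(1))\ln n$-approximation in the $\ell_1$ norm in time $2^{o(n^c)}$. At the other extreme, trying all activation patterns finds $r_0$ in time about $2^n$. A single layer can realize all $2^n$ patterns, so one might expect that the lower bound can be raised to $2^n$.

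We show that it cannot, either at a fixed depth or for the networks without skip connections that Weng et al. consider. Our contributions are:

- **A lower bound for every ratio.** Under SETH, with $L\ge2$ hidden layers and skip connections, the exponent cannot be lower than $(1-1/L)n$ (Theorem 3.1). Without skip connections it cannot be lower than $n/3$ (Theorem 3.2).
- **An algorithm with a saving of the same order.** At each fixed depth, a randomized constant-factor approximation saves more than $0.22\,n/L$ in the exponent. For large $L$ it saves about $n/(2L)$ (Corollary 3.6).
- **A separation between approximate and exact verification.** Without skip connections, the ratio and the saving can both be made independent of the depth (Corollary 3.7). Under SETH, no saving is possible for exact $\ell_1$ verification (Theorem 3.2).

## 2 Background and related work

### 2.1 Computing and bounding the minimum distortion

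Complete verifiers branch on neuron states (Katz et al., 2017). In low input dimension one can instead enumerate the linear regions (Froese et al., 2026), whose number was studied by Montúfar et al. (2014) and Serra et al. (2018). Convex relaxations are faster but can be loose (Salman et al., 2019). To our knowledge, no earlier algorithm guarantees a finite ratio in time $2^{(1-\Omega(1))n}$ for multilayer networks of unrestricted input dimension.

### 2.2 Hardness and approximation

The closest hardness results are due to Froese et al. (2025, 2026). The first paper proves that it is NP-hard to decide whether a bias-free network with one hidden layer takes a positive value. This already excludes every finite ratio in polynomial time. The second gives parameterized hardness and ETH bounds in terms of input dimension and depth.

Linear-size encodings of 3-SAT, such as that of Katz et al. (2017), give $2^{\Omega(n)}$ under ETH. They spend neurons on every clause, so they yield no explicit constant in the exponent. Our reduction spends no neurons on individual clauses.

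### 2.3 Techniques we build on

Our reduction packs many tests into one small integer by Chinese remaindering and then guesses that integer, following Williams (2018). It also iterates a folding map, as Montúfar et al. (2014) do. Bournez et al. (2026) use related fractal gadgets to prove hardness for narrow networks.

Our algorithm uses the ellipsoids of Rothvoss and Venzin (2022), who beat $2^n$ for constant-factor approximation of the closest lattice vector in any norm. Our geometric lemma borrows two ideas from discrepancy theory: optimizing a random linear function (Eldan and Singh, 2018) and discarding constraints that are not tight (Rothvoss, 2014).

## 3 Exponential bounds for ReLU networks

**Overview of our results.** Section 3.1 states the lower bounds, and Section 3.2 introduces activation patterns. Section 3.3 reduces approximation to listing the patterns on low-dimensional subspaces, and Section 3.4 counts those patterns.

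A *network* has $n$ neurons arranged in $L$ hidden layers, with rational weights. Write $\sigma(u)=\max(u,0)$. The pre-activation $z_i$ of neuron $i$ is an affine function of the input $x$ and of the values $\sigma(z_j)$ in earlier layers. The output $F(x)\in\mathbb R$ is affine in $x$ and all the $\sigma(z_j)$. For a classifier, $F$ is the target score minus the predicted score.

A network is *plain* if it has no skip connections, so that each layer, including the output, reads only the preceding one.

We put the query point at the origin, assume $F(0)<0$, and set
$$r_0=\inf\{\|x\|_p : F(x)>0\}\in(0,\infty].$$
Here $p\in[1,\infty]$ is fixed and is rational or infinite. The input has arbitrary dimension and no further constraints. An *$\alpha$-approximation* is a value in $[r_0/\alpha,r_0]$. The notation $O^*$ hides factors polynomial in the encoding length, and SETH always refers to randomized algorithms.

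### 3.1 Every finite approximation ratio is exponentially hard

**Theorem 3.1.** *Assume SETH, and fix $L\ge2$, $p$ and $\varepsilon>0$. No algorithm with running time $O^*(2^{(1-1/L-\varepsilon)n})$ distinguishes $r_0<\infty$ from $r_0=\infty$ for networks with $L$ hidden layers and skip connections.*

**Theorem 3.2.** *Assume SETH, and fix $\varepsilon>0$. For plain networks with one hidden layer:*

*(a) for any fixed $p$, no $O^*(2^{(1/3-\varepsilon)n})$ algorithm distinguishes $r_0<\infty$ from $r_0=\infty$;*

*(b) for $p=1$, no $O^*(2^{(1-\varepsilon)n})$ algorithm decides whether $r_0<r$ for a given $r$.*

The proofs are in Appendix A. In the hard instances, $r_0\le n^{O(1)}$ whenever the answer is yes. Infinite values are not essential: adding $\sigma(x'-\Gamma)$ to $F$, for a new input $x'$, replaces $\infty$ by a finite value of at least $\Gamma$.

### 3.2 Activation patterns and their cells

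The *pattern* of $x$ is $\{i:z_i(x)>0\}$. For any $S\subseteq[n]$, replace $\sigma$ by the identity on $S$ and by zero elsewhere. This gives affine functions $z_i^S$ and $F^S$, and a closed *cell*
$$C_S=\{x: z_i^S(x)\ge0 \text{ for } i\in S,\quad z_i^S(x)\le0\text{ for } i\notin S\}.$$
By induction on the layers, $z_i=z_i^S$ and $F=F^S$ on $C_S$. Hence $r_0=\min_S r_S$, where
$$r_S=\inf\{\|x\|_p:x\in C_S,\ F^S(x)>0\}.$$

A linear program decides whether $r_S<\infty$. If so, $r_S$ is the distance from the origin to the polyhedron $C_S\cap\{F^S\ge0\}$, which can be found within a factor 2 in polynomial time.

The patterns that occur on a subspace can be listed in polynomial time per pattern. Branch on the neurons in layer order, and discard infeasible branches by linear programming.

### 3.3 A constant ratio via random patterns and random subspaces

An adversarial example at which $j$ pre-activations vanish lies in $C_S$ for $2^j$ sets $S$. A random $S$ therefore finds it with probability $2^{j-n}$. The next lemma says that if no such example is nearby, then a cell must be large inside a subspace of codimension about $j$.

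Write $\mu$ for standard Gaussian measure and $\mu_V$ for its analogue on a subspace $V$. "Symmetric" means symmetric about the origin.

**Lemma 3.3 (Many tight constraints or a large section).** *For every $\varepsilon\in(0,1)$ there is $C\ge1$ with the following property. Let $K\subset\mathbb R^d$ be a symmetric convex body with $\mu(K)\ge2^{-\varepsilon n}$. Let $P$ be a polyhedron that contains $0$ and is defined by at most $n$ inequalities. For every integer $j\ge1$, at least one of the following holds:*

*(a) Some point of $P\cap CK$ makes at least $j$ of the inequalities tight.*

*(b) There are a subspace $V$ of codimension at most $j+\varepsilon n$ and a symmetric convex set $Q\subseteq P\cap K\cap V$ with $\mu_V(Q)\ge2^{-2\varepsilon n}$.*

The proof is in Appendix B. The algorithm has one search for each alternative. Below, $B$ is the Euclidean unit ball.

**Algorithm 1** (parameters $\gamma,\varepsilon>0$ with $\gamma+4\varepsilon<1/2$).

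1. Quotient out the input directions that the network ignores. This leaves dimension $d\le n+1$ and a unit ball $K$. Set $\rho=\varepsilon\sqrt n/4$ and $k=\lceil(\gamma+3\varepsilon)n\rceil$, and choose coordinates as in Appendix C.1.
2. Put $\lceil n2^{(1-\gamma)n}\rceil$ uniformly random subsets of $[n]$ on a list.
3. Repeat $\lceil n2^{4\varepsilon n}\rceil$ times: draw $y$ uniformly from $K+\rho B$, draw a standard Gaussian $d\times k$ matrix $G$, and add to the list all patterns on the span of $y$ and the columns of $G$.
4. For each listed $S$, compute a value in $[r_S,2r_S]$. Return the smallest value $\hat r$.

**Theorem 3.4 (Reduction to low dimension).** *There is $\alpha=\alpha(\gamma,\varepsilon)$ such that Algorithm 1 always has $\hat r\ge r_0$, and has $\hat r\le\alpha r_0$ with probability bounded away from zero. Its running time is*
$$O^*\Big(2^{(1-\gamma)n}+2^{4\varepsilon n}\,\mathcal N\big((\gamma+4\varepsilon)n\big)\Big),$$
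*where $\mathcal N(D)$ is the largest number of patterns of the network on a subspace of dimension at most $D$.*

The proof is in Appendix C. If we keep the best of $O(n)$ runs, then $\hat r/\alpha$ is an $\alpha$-approximation with probability at least $1-2^{-n}$.

### 3.4 Counting patterns in low dimension

Write $\binom{n}{\le D}=\sum_{i\le D}\binom ni$. For $D\le n/2$ this is at most $2^{nH(D/n)}$, where $H$ is the binary entropy.

**Lemma 3.5.** *(a) A network with $L$ hidden layers has $\mathcal N(D)\le\binom n{\le LD}$.*

*(b) There is an absolute $\delta_0>0$ such that a plain network of any depth has*
$$\mathcal N(D)\le\binom{2n}{\le D}2^{(1-\delta_0)n}.$$

Part (a) is the usual layer-by-layer count. Part (b) shows that each layer loses a constant fraction of its entropy when the count runs either forwards or backwards. Both are proved in Appendix D.

Let $\gamma_L$ be the solution of $H(L\gamma)=1-\gamma$ in $(0,1/(2L))$. Since $H(0.22)<0.78$, we have $\gamma_L>0.22/L$. Since $H(L\gamma_L)\to1$, we have $\gamma_L\sim1/(2L)$.

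**Corollary 3.6 (Fixed depth).** *For every $L$ and $0<\gamma<\gamma_L$ there is a constant $\alpha$ such that, for each $p$, a randomized algorithm $\alpha$-approximates $r_0$ in time $O^*(2^{(1-\gamma)n})$ on networks with $L$ hidden layers. Skip connections are allowed.*

*Proof.* We have $H(L\gamma)<1-\gamma$. Choose $\varepsilon$ so small that $L(\gamma+4\varepsilon)<1/2$ and $4\varepsilon+H(L(\gamma+4\varepsilon))\le1-\gamma$. Apply Theorem 3.4 and Lemma 3.5(a). ∎

**Corollary 3.7 (Plain networks).** *There are absolute constants $\alpha$ and $\delta>0$ such that, for each $p$, a randomized algorithm $\alpha$-approximates $r_0$ in time $O^*(2^{(1-\delta)n})$ on plain networks of any depth.*

*Proof.* Take $\gamma=\varepsilon=\delta<1/10$, so small that $5\delta+2H(5\delta/2)\le\delta_0$. Apply Theorem 3.4 and Lemma 3.5(b). ∎

### 3.5 Discussions

Table 1 collects the bounds.

| Problem | Networks | Lower bound (SETH) | Upper bound |
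|---|---|---|---|
| Approximate | $L=2$, skip connections | $1/2$ | $0.859$ |
| Approximate | $L=3$, skip connections | $2/3$ | $0.896$ |
| Approximate | large $L$, skip connections | $1-\frac1L$ | $1-\frac{1-o(1)}{2L}$ |
| Approximate | plain, unrestricted depth | $1/3$ | $1-\delta$ |
| Exact, $\ell_1$ | plain, $L=1$ | $1$ | $1$ |

*Table 1. Bounds on the best exponent $c$ in a running time $O^*(2^{cn})$. For approximation, the lower bounds hold for every finite ratio and the upper bounds for a sufficiently large constant ratio.*

Skip connections arise naturally in the setting of Weng et al. On a given ball, they divide the neurons into always active, always inactive and uncertain ones. Eliminating the first two kinds from a plain network leaves a network with skip connections on the uncertain neurons.

Conversely, on a bounded domain a skip connection carrying a value $u$ can be replaced by always active neurons $\sigma(u+\Gamma)$ with $\Gamma$ large. Theorem 3.1 therefore also bounds the cost of verifying a plain network on a ball in terms of its number of *uncertain* neurons.

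## 4 Conclusions

Under SETH, the lower bound of Weng et al. extends to every ratio and every $\ell_p$ norm, with an explicit linear exponent. With skip connections and $L\ge 2$ hidden layers, the best saving over $2^n$ is $\Theta(n/L)$ in the exponent. Without them, a saving of $\Omega(n)$ is available at every depth.

We have not closed the factor 2 at large depth, nor the gap between $1/3$ and $1-\delta$ for plain networks. Our $\alpha$ is large and our $\delta$ is small. The lower bound $\hat r/\alpha$ is valid with high probability, and obtaining it deterministically remains open.

## A Hardness

### A.1 Definitions

SETH states that for every $\varepsilon>0$ there is $k$ such that no randomized algorithm solves $k$-SAT on $N$ variables in time $O^*(2^{(1-\varepsilon)N})$. By the sparsification lemma (Impagliazzo et al., 2001; Calabro et al., 2006), we may also assume that each variable occurs in at most $\Delta=\Delta(\varepsilon)$ clauses.

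It therefore suffices to derive an $O^*(2^{(1-\varepsilon')N})$ algorithm for all fixed $k$ and $\Delta$, with $\varepsilon'>0$ independent of both.

Fix such a formula $\varphi$, with no empty clause, and a constant $t$. Split the variables into $q=N/t$ blocks of size $t$, adding a constant number of dummy variables whenever divisibility is needed. An assignment is $a=(a_1,\dots,a_q)$ with $a_i\in\{\pm1\}^t$. Implied constants in this appendix may depend on $k$, $\Delta$, $t$ and $L$.

### A.2 Encoding the formula in one small integer

**Lemma A.1.** *In polynomial time one can renumber the blocks and compute:*

- *positive integer levels $\lambda(1)\le\dots\le\lambda(q)<\lambda(q+1)=O(1)$;*
- *integers $\Pi\ge1$, $\kappa_i\ge1$ and $w_{ij}(b)\ge0$ for $b\in\{\pm1\}^t$, all at most $N^{O(1)}$, with $w_{ij}=0$ unless $\lambda(j)<\lambda(i)$.*

*They have the following property. Define*
$$Y_i(a)=\kappa_i+\sum_{j<i}w_{ij}(a_j)Y_j(a),\qquad i=1,\dots,q+1. \tag{1}$$
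*Then $a$ satisfies $\varphi$ if and only if $\Pi$ divides $Y_{q+1}(a)$.*

*Proof.* Each block meets $O(1)$ clauses, and each clause meets $O(1)$ blocks. Greedy coloring assigns $O(1)$ levels so that blocks meeting a common clause have different levels. Sort the blocks by level. Similarly, color the clauses with $O(1)$ colors so that clauses of one color meet disjoint sets of blocks.

Give each color its own prime, larger than the number of clauses and of size $O(N)$. Let $\Pi$ be the product of these primes. For a clause $C$, let $e_C\in[0,\Pi)$ be $1$ modulo the prime of its color and $0$ modulo the others.

Associate with $C$ the path that visits its blocks in increasing order and then ends at $q+1$. Let $u_{Cj}(b)$ be $1$ if $b$ falsifies all literals of $C$ in block $j$, and $0$ otherwise. Set
$$\kappa_i=\Pi+\sum_{C\text{ starts at }i}e_C,\qquad w_{ij}(b)=\sum_{C\text{ steps from }j\text{ to }i}e_C\,u_{Cj}(b).$$

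Modulo the prime of one color, only the clauses of that color contribute, and their paths share only the endpoint. The value at the start of each path is $1$, and each step multiplies it by $u_{Cj}(a_j)$. Thus $Y_{q+1}(a)$ is congruent to the number of falsified clauses of that color. This number is smaller than the prime, so it is divisible by the prime only when it is zero. ∎

There are $O(1)$ levels, so $1\le Y_i(a)\le R$ for a computable integer $R=N^{O(1)}$. Call an integer $g$ *attained* if $g=Y_{q+1}(a)$ for some $a$. The formula is satisfiable exactly when some multiple of $\Pi$ in $[1,R]$ is attained. There are polynomially many candidates, so it remains to test whether a given $g$ is attained.

### A.3 Warm-up: proof of Theorem 3.2(a)

Take $t=1$. For $i\le N+1$, define affine functions of $z\in\mathbb R^N$ by
$$y_i(z)=\kappa_i+\sum_{j<i}\Big(w_{ij}(1)\frac{y_j(z)+z_j}2+w_{ij}(-1)\frac{y_j(z)-z_j}2\Big).$$
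The function $y_i$ involves only coordinates of lower level, and its coefficients have magnitude $N^{O(1)}$. Put $z^a_i=a_iY_i(a)$. Induction gives $y_i(z^a)=Y_i(a)$.

For $a\in\{\pm1\}^N$ and $e\in\mathbb R^N$, the system $a_iz_i-y_i(z)=e_i$, $i\le N$, is triangular. Its unique solution has the form
$$z=z^a+J_ae. \tag{2}$$
As there are $O(1)$ levels, we may enlarge $R=N^{O(1)}$ so that $\|J_a\|_{\infty\to\infty}\le R$ for all $a$, and $\|\nabla y_{N+1}\|_1\le R$. Set $M=16R^3$.

**Claim A.2 (Decoding).** *Suppose $\big||z_i|-y_i(z)\big|\le2R/M$ for all $i\le N$, and $|y_{N+1}(z)-g|\le1/2$. Then $g$ is attained and $z_1\ne0$.*

*Proof.* Choose signs $a_i$ with $a_iz_i=|z_i|$. By (2), $\|z-z^a\|_\infty\le1/(8R)$, so $|z_1|\ge7/8$. Also $|y_{N+1}(z)-Y_{N+1}(a)|\le1/8$. The integers $g$ and $Y_{N+1}(a)$ thus differ by at most $5/8$, and so are equal. ∎

Now take $z$ as the input, and define
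$$\psi_i=|z_i-y_i|+|z_i+y_i|-|z_i|-y_i,\qquad F=\tfrac12-|y_{N+1}-g|-M\sum_{i\le N}\psi_i .$$
We have $\psi_i=2\max(|z_i|,|y_i|)-|z_i|-y_i\ge\big||z_i|-y_i\big|$. By Claim A.2, $F(z)\ge0$ implies that $g$ is attained and $z\neq0$. In particular $F(0)<0$. Conversely, if $g=Y_{N+1}(a)$, then $F(z^a)=1/2$.

Write each absolute value as $|u|=2\sigma(u)-u$. Collect all affine terms into one function $v$, and write it as $\sigma(v)-\sigma(-v)$. This gives a plain network with one hidden layer and $n=3N+3$. Time $O^*(2^{(1/3-\varepsilon)n})$ is then $O^*(2^{(1-3\varepsilon)N})$, which contradicts SETH. ∎

### A.4 Main result: proof of Theorem 3.1

We save neurons by using the amplified error of one equation as a variable of the next layer. Let $d=N/(L-1)$. The inputs are $z_1,\dots,z_d$, and the network computes
$$z_{i+d}=M\big(|z_i|-y_i(z)\big),\qquad i=1,\dots,N, \tag{3}$$
$$F=\tfrac12-|y_{N+1}(z)-g|-\sum_{i=N+1}^{N+d}|z_i|,$$
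where $z=(z_1,\dots,z_N)$.

Place a neuron with pre-activation $z_i$ in layer $\lceil i/d\rceil$, for each $i\le N+d$. This is valid because $z_{i+d}$ is affine in $\sigma(z_i)$ and $z_1,\dots,z_i$. One more neuron in layer $L$ has pre-activation $y_{N+1}(z)-g$. The network has $L$ hidden layers and
$$n=N+d+1=\frac{L}{L-1}N+1 .$$

**Claim A.3 (Completeness).** *If $g$ is attained, then $r_0\le2Rd$.*

*Proof.* Let $g=Y_{N+1}(a)$. The map
$$z\mapsto z^a+M^{-1}J_a(z_{1+d},\dots,z_N,0,\dots,0)$$
is a contraction of $[-2R,2R]^N$ into itself. Its fixed point is within $1/(8R)$ of $z^a$ in every coordinate, so it has signs $a$.

By (2), the fixed point satisfies (3) with $z_{N+1}=\dots=z_{N+d}=0$. It is therefore what the network computes from the input $(z_1,\dots,z_d)$. At this input $F\ge1/2-1/8>0$. ∎

**Claim A.4 (Soundness).** *If $F(x)\ge0$, then $g$ is attained and $x\ne0$.*

*Proof.* Let $\zeta=\max_{i\le N+d}|z_i|$. For $i>N$ we have $|z_i|\le1/2$. For $i\le N$, apply (2) with the signs of $z$ and with $e_i=z_{i+d}/M$. This gives $|z_i|\le R+R\zeta/M\le R+\zeta/2$. Hence $\zeta\le2R$. By (3) and $F(x)\ge0$, Claim A.2 applies. ∎

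Thus $F(0)<0$, and $r_0$ is finite exactly when $g$ is attained. Since $(1-1/L-\varepsilon)n\le(1-\varepsilon)N+O(1)$, Theorem 3.1 follows. ∎

### A.5 Exact verification: proof of Theorem 3.2(b)

Take $t\ge2/\varepsilon$ and $r=qR$. There is one input $x_{i,b}$ for each $i\le q$ and $b\in\{\pm1\}^t$, and one extra slack input. Let $s$ be $r$ minus the sum of all inputs. Define
$$m_i=\sum_bx_{i,b},\qquad u_{il}=\sum_bb_lx_{i,b}\quad(l\le t),\qquad y_i=\kappa_i+\sum_{j<i}\sum_b w_{ij}(b)x_{j,b},$$
$$\Psi=(t+1)s+\sum_{i\le q}\sum_{l\le t}(m_i-|u_{il}|)+\sum_{i\le q}|m_i-y_i|+|y_{q+1}-g|.$$
Let $F=\eta-\Psi$, where $\eta\in(0,1)$ is chosen below. Then $F(0)<0$. As in Appendix A.3, $F$ is a plain network with one hidden layer and $n=N+q+3$.

*Completeness.* Suppose $g=Y_{q+1}(a)$. Set $x_{i,a_i}=Y_i(a)$, set the other $x_{i,b}$ to zero, and set the slack input to $r-\sum_{i\le q}Y_i(a)\ge0$. Then $\|x\|_1=r$ and $\Psi=0$. By continuity, $r_0<r$.

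*Soundness.* Suppose $\|x\|_1\le r$ and $\Psi\le\eta$. Write $x_i=(x_{i,b})_b$. The number $s$ is at least twice the total magnitude of the negative inputs. In particular $s\ge\sum_i(\|x_i\|_1-m_i)$, so
$$\Psi\ge s+\sum_{i,l}(\|x_i\|_1-|u_{il}|)+\sum_{i\le q}|m_i-y_i|+|y_{q+1}-g|.$$
Every term on the right is nonnegative, and hence at most $\eta$.

Choose signs $a_{il}$ with $a_{il}u_{il}=|u_{il}|$. A negative input has magnitude at most $s/2$. A positive input $x_{i,b}$ with $b_l\ne a_{il}$ satisfies $2x_{i,b}\le\|x_i\|_1-|u_{il}|$. Thus $|x_{i,b}|\le\eta$ whenever $b\ne a_i$.

It follows that the numbers $x_{1,a_1},\dots,x_{q,a_q},g$ satisfy recursion (1) with additive errors $N^{O(1)}\eta$. There are $O(1)$ levels, so $|g-Y_{q+1}(a)|\le N^{O(1)}\eta$. For a suitable $\eta=N^{-O(1)}$ this is less than $1$, and $g$ is attained.

Finally, $(1-\varepsilon)n\le(1-\varepsilon/2)N+O(1)$, which proves the theorem. ∎

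## B Proof of Lemma 3.3

We use four classical inequalities for a closed symmetric convex set $X$.

- **(F1), from Prékopa's theorem.** $\mu_V(X\cap V)\ge\mu(X)$ for every subspace $V$.
- **(F2), Gaussian shift bounds.** $e^{-\|v\|_2^2/2}\mu(X)\le\mu(X+v)\le\mu(X)$ for every $v$.
- **(F3), Šidák–Khatri.** $\mu(X\cap W)\ge\mu(X)\mu(W)$ for every symmetric slab $W$.
- **(F4), Blaschke–Santaló.** If $X\subset\mathbb R^m$ is a body with polar $X^\circ$, then $\operatorname{vol}(X)\operatorname{vol}(X^\circ)\le\operatorname{vol}(B)^2\le(2\pi e/m)^m$.

### B.1 Choosing a set of constraints

Write the inequalities as $\langle a_i,u\rangle\le b_i$, where $b_i\ge0$. Suppose $j_0$ of them have $b_i=0$. If $j_0\ge j$, then (a) holds at the origin. Otherwise restrict to the subspace on which these inequalities are tight, and replace $j$ by $j-j_0$. By (F1), the hypothesis on $K$ is preserved. We may thus assume that every $b_i=1$.

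Choose $\tau=\tau(\varepsilon)$ so that $[-\tau,\tau]$ has Gaussian measure at least $2^{-\varepsilon}$. Let $v(T)$ be the $|T|$-dimensional volume of the parallelepiped spanned by $(a_i)_{i\in T}$, with $v(\emptyset)=1$. Choose $T$ to maximize $\tau^{|T|}v(T)$. Comparing $T$ with the sets obtained by adding or removing one element gives
$$\operatorname{dist}(a_i,\operatorname{span}a_T)\le1/\tau\quad(i\notin T),\qquad \operatorname{dist}(a_i,\operatorname{span}a_{T\setminus\{i\}})\ge1/\tau\quad(i\in T). \tag{4}$$

### B.2 The case $|T|\le j+\varepsilon n$

Let $V=a_T^\perp$ and
$$Q=\{u\in K\cap V:|\langle a_i,u\rangle|\le1\text{ for all }i\}.$$
By (4), each $a_i$ projects to a vector of length at most $1/\tau$ in $V$. Each slab therefore has $\mu_V$-measure at least $2^{-\varepsilon}$. By (F3) and (F1),
$$\mu_V(Q)\ge2^{-\varepsilon n}\mu_V(K\cap V)\ge2^{-2\varepsilon n}.$$
This is alternative (b).

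### B.3 The case $|T|>j+\varepsilon n$

Define $A:\mathbb R^T\to\mathbb R^d$ by $A\xi=\sum_{i\in T}\xi_ia_i$. The diagonal entries of $(A^\top A)^{-1}$ are the inverse squares of the distances in the second part of (4). Its trace is therefore at most $n\tau^2$.

Consequently at most $\varepsilon n/2$ singular values of $A$ are smaller than $s=\sqrt{\varepsilon/2}/\tau$. So $\|A\xi\|_2\ge s\|\xi\|_2$ on a subspace $U\subseteq\mathbb R^T$ of dimension greater than $j+\varepsilon n/2$.

For any set $J$ of fewer than $j$ inequalities, put
$$V_J=a_J^\perp,\qquad h_J(\xi)=\max_{u\in K\cap V_J}\langle A\xi,u\rangle .$$
We show that the seminorm $h_J$ is rarely small.

Let $m=\lceil\varepsilon n/2\rceil$. By counting dimensions, there is an $m$-dimensional subspace $U_J\subseteq U$ with $AU_J\subseteq V_J$. Let $K'$ be the orthogonal projection of $K\cap V_J$ onto $AU_J$. By (F1),
$$\operatorname{vol}(K')\ge\mu_{AU_J}(K')\ge\mu_{V_J}(K\cap V_J)\ge2^{-\varepsilon n}\ge4^{-m}.$$

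For $\eta>0$, the map $A$ sends $\{\xi\in U_J:h_J(\xi)\le\eta n\}$ onto $\eta n\,(K')^\circ$. It expands volume on $U_J$ by at least $s^m$. By (F1) and (F4),
$$\mu\{\xi\in\mathbb R^T:h_J(\xi)\le\eta n\}\le\Big(\frac{\eta n}s\Big)^m\operatorname{vol}\big((K')^\circ\big)\le\Big(\frac{16\pi e\,\eta}{s\varepsilon}\Big)^m .$$
Choose $\eta=\eta(\varepsilon)\le1$ so that $(16\pi e\eta/(s\varepsilon))^{\varepsilon/2}\le1/7$. The measure is then at most $7^{-n}$.

There are at most $2^n$ sets $J$, while $\mu([0,1]^T)\ge3^{-n}>(2/7)^n$. Hence some $\xi\in[0,1]^T$ has $h_J(\xi)>\eta n$ for all these $J$ at once.

Set $C=1/\eta$, and let $u^*$ maximize $\langle A\xi,u\rangle$ over $P\cap CK$. Since $u^*\in P$, the maximum is at most $\sum_i\xi_i\le n$. Let $J$ be the set of inequalities tight at $u^*$. By convexity, dropping the other inequalities does not change the maximum.

The enlarged feasible set contains $CK\cap V_J$. If $|J|<j$, the maximum would be at least $Ch_J(\xi)>n$, a contradiction. So $|J|\ge j$, which is alternative (a). ∎

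## C Proof of Theorem 3.4

We assume that $n$ is large in terms of $\gamma$ and $\varepsilon$. For smaller $n$, we list all sets $S$.

### C.1 Choosing coordinates

The network reads its input only through $n+1$ linear forms, one for each neuron and one for the output. A maximal independent subset of them defines a map onto $\mathbb R^d$, with $d\le n+1$. The case $d=0$ is trivial. Let $K$ be the image of the $\ell_p$ unit ball. Regarding the network as a function on $\mathbb R^d$, with the norm whose unit ball is $K$, changes no $r_S$.

Linear optimization over $K$ amounts to evaluating a dual norm. Hence $K$ has a polynomial-time weak separation oracle (Grötschel et al., 1988). It also has inner and outer radii of polynomial bit length. We use the following algorithmic form of Milman's ellipsoid theorem.

**Theorem C.1 (Rothvoss and Venzin, 2022).** *For every $\varepsilon'>0$ there is a constant $c_0$ with the following property. Given a symmetric convex body $K\subset\mathbb R^d$ by such an oracle and radii, a randomized algorithm finds in time $O^*(2^{o(d)})$ a centered ellipsoid $E$ such that $2^{\varepsilon'd}$ translates of $E$ cover $K$, and $2^{\varepsilon'd}$ translates of $c_0K$ cover $E$.*

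Apply this with $\varepsilon'=\varepsilon/10$, and choose coordinates in which $E=\varepsilon'\rho B$. The first covering gives
$$\operatorname{vol}(K+\rho B)\le2^{\varepsilon'd}(1+\varepsilon')^d\operatorname{vol}(\rho B)\le2^{\varepsilon n}\operatorname{vol}(\rho B). \tag{5}$$
The ball $2\sqrt nB$ has Gaussian measure at least $1/2$. It is covered by $2^{\varepsilon'd}$ translates of $C_1K$, where $C_1=8c_0/(\varepsilon\varepsilon')$. By (F2),
$$\mu(C_1K)\ge2^{-\varepsilon'd-1}\ge2^{-\varepsilon n}. \tag{6}$$

### C.2 One of the two searches succeeds

The inequality $\hat r\ge r_0$ and the running time follow from Section 3.2, since $k+1\le(\gamma+4\varepsilon)n$. Assume now that $r_0<\infty$.

Rescaling the input does not change which patterns occur on a linear subspace. For the analysis we may therefore take $r_0=1/2$, and choose $\bar x\in K$ with $F(\bar x)>0$.

Let $S$ be the pattern of $\bar x$, and let $V_0$ be the kernel of the linear part of $F^S$. Apply Lemma 3.3 inside $V_0$, to the polyhedron $P=(C_S-\bar x)\cap V_0$ and the body $C_1K\cap V_0$, with $j=\lceil\gamma n\rceil$. The hypothesis holds by (6) and (F1). Note that $F=F(\bar x)>0$ throughout $\bar x+P$.

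**Alternative (a).** There is a point of norm at most $1+CC_1$ at which $F>0$ and at least $j$ pre-activations vanish. It belongs to $C_{S'}$ for at least $2^j$ sets $S'$. Step 2 lists one of them with probability at least $1-e^{-n}$.

**Alternative (b).** We obtain a subspace $V$ whose codimension in $\mathbb R^d$ is $m\le j+\varepsilon n+1\le k-\varepsilon n$. We also obtain a symmetric convex set $Q\subseteq P\cap C_1K\cap V$ with $\mu_V(Q)\ge2^{-2\varepsilon n}$.

Consider one trial of Step 3. By (5), the vector $v=y-\bar x$ lies in $\rho B$ with probability at least $2^{-\varepsilon n}$. Fix such a $y$.

Let $\pi$ and $\pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. Then $\pi G$ and $\pi^\perp G$ are independent, and $\pi^\perp G$ is a standard Gaussian $m\times k$ matrix. For $m\ge1$, its $m$-th singular value is at least $\sqrt k-\sqrt m-\rho$ with probability at least $1-e^{-\rho^2/2}\ge1/2$ (Davidson and Szarek, 2001). As $k\le n$, we have $\sqrt k-\sqrt m\ge\varepsilon\sqrt n/2=2\rho$.

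On this event, or trivially if $m=0$, the equation
$$\pi^\perp Gc=-\pi^\perp v$$
has a solution of Euclidean length at most $1$. The matrix has a nontrivial kernel, so there is a solution $c$ of length exactly $1$. Choose it as a function of $v$ and $\pi^\perp G$ alone.

Conditionally on these, $\pi Gc$ is a standard Gaussian vector in $V$. By (F2), the vector $v+Gc=\pi v+\pi Gc$ lies in $Q$ with probability at least $e^{-\rho^2/2}\mu_V(Q)$. Altogether,
$$\Pr[\,y+Gc\in\bar x+Q\,]\ge2^{-\varepsilon n}\cdot\tfrac12\cdot e^{-\varepsilon^2n/32}\cdot2^{-2\varepsilon n}\ge2\cdot2^{-4\varepsilon n}.$$

In that event, the point $y+Gc$ lies in the sampled subspace, has norm at most $1+C_1$, and has $F>0$. Its pattern is listed. Some trial succeeds with probability at least $1-e^{-n}$.

### C.3 Finite precision

Let $\ell$ be the encoding length. The function $F$ is $2^{\mathrm{poly}(\ell)}$-Lipschitz and $F(0)\le-2^{-\mathrm{poly}(\ell)}$. So, in the original scale, $r_0\ge2^{-\mathrm{poly}(\ell)}$.

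A cell attaining $r_0$ contains a point of polynomial bit length with $F>0$, which also gives $r_0\le2^{\mathrm{poly}(\ell)}$. Take a convex combination of this point and the nearest point of the cell with $F\ge0$. This yields a choice of $\bar x$ with norm at most $2r_0$ and $F(\bar x)\ge2^{-\mathrm{poly}(\ell)}$.

Since $\|c\|_2=1$, rounding $y$ and $G$ to polynomially many bits keeps $F$ positive at the point found above. In the scale of Appendix C.2, it increases the norm of that point by at most $1$.

Sampling $y$ within total variation distance $2^{-n}$ takes polynomial time (Lovász and Vempala, 2006). This leaves a success probability of at least $2^{-4\varepsilon n}$ per trial, which is enough.

In both alternatives, the list therefore contains a set $S'$ with $r_{S'}\le2r_0(2+CC_1)$, with probability at least $1-e^{-n}$ once the ellipsoid has been found. The theorem holds with $\alpha=4(2+CC_1)$. ∎

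## D Proof of Lemma 3.5

Restricting to the subspace, we may assume that the network has at most $D$ inputs. Let $n_k$ be the width of layer $k$, and let $S_k$ be the part of a pattern $S$ in that layer.

### D.1 Two counting facts

**Fact D.1.** *On an affine subspace of $\mathbb R^w$ of dimension at most $c$, the set $\{i:z_i>0\}$ takes at most $\binom w{\le c}$ values.*

*Proof.* Any $c+1$ coordinates satisfy a nontrivial relation $\sum\lambda_iz_i=\beta$. After a change of sign, either $\beta>0$, or $\beta=0$ and some $\lambda_i<0$. In both cases, the positive coordinates among them cannot be exactly those with $\lambda_i<0$. The family thus has VC dimension at most $c$, and the Sauer–Shelah lemma applies. ∎

Once $S_1,\dots,S_{k-1}$ are fixed, the pre-activations of layer $k$ are affine in the input. Hence the number of patterns is at most $\prod_k\binom{n_k}{\le D}\le\binom n{\le LD}$. This proves part (a).

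**Fact D.2.** *Consider $c\ge2w/5$ linearly independent affine equations on $\mathbb R^w$. Their nonnegative solutions have at most $2^{w+2}e^{-w/200}$ different supports.*

*Proof.* Assume there is a nonnegative solution. Add an upper bound on the sum of the coordinates, large enough to retain every support. This gives a polytope of dimension $f\le w-c$ with at most $m=w+1$ facets. Points with different supports lie in the relative interiors of different faces.

Put $c'=m-f\ge2m/5$. By the Upper Bound Theorem (McMullen, 1970), the polytope has no more faces than the polar of the cyclic $f$-polytope with $m$ vertices. That polar has $\sum_{i=0}^f h_i2^i$ nonempty faces, where $h_i=h_{f-i}=\binom{c'-1+i}i$ for $i\le f/2$. This is at most
$$2\sum_{i\le f/2}\binom{c'-1+i}i2^{f-i}=2^{m+1}\sum_{i\le f/2}\binom{c'-1+i}i2^{-c'-i}.$$

The last sum is the probability of at least $c'$ heads in $c'+\lfloor f/2\rfloor\le m$ fair coin tosses. The threshold exceeds the mean by at least $(3c'-m)/4\ge m/20$. Hoeffding's inequality bounds the probability by $e^{-m/200}$. ∎

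### D.2 Plain networks

Choose $\theta>0$ so small that, for every pattern $S$ that occurs, the polyhedron
$$\{x:z_i^S(x)\ge\theta\text{ for }i\in S,\quad z_i^S(x)\le0\text{ for }i\notin S\}$$
is nonempty. All its points have pattern exactly $S$.

Choose a point $x_S$ in a minimal face of this polyhedron. There is then a set $T$ of inequalities, tight at $x_S$, whose linear parts form a basis for the span of the linear parts of all the $z_i^S$. In particular $|T|\le D$.

Give $S$ the label $(T,T\cap S)$. There are at most $\binom{2n}{\le D}$ labels. We fix one and count the patterns that carry it. The label prescribes the value, $\theta$ or $0$, of $z_i(x_S)$ for every $i\in T$. Let $c_k$ be the number of elements of $T$ in layers after $k$.

**Forward count.** Fix $S_1,\dots,S_{k-1}$, and suppose they extend to a pattern $S$ with this label. They determine the functions $z_i^S$ in layers up to $k$. Impose the prescribed equations in those layers.

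By the basis property of $T$, the pre-activations of layer $k$ now range over an affine space of dimension at most $c_k$. By Fact D.1, there are at most $\binom{n_k}{\le c_k}$ choices for $S_k$. If $c_k<2n_k/5$, this is at most $2^{H(2/5)n_k}$.

**Backward count.** Suppose $c_k\ge2n_k/5$. Fix $S_{k+1},\dots,S_L$, again extendable to a pattern with this label. The network is plain, so these sets determine all later pre-activations as affine functions of the output $h\in\mathbb R^{n_k}$ of layer $k$.

The label therefore imposes $c_k$ affine equations on $h$. Their linear parts are independent, because they remain independent after $h$ is replaced by its affine expression in $x$. The vector $h(x_S)$ is a nonnegative solution with support $S_k$.

Moreover $S_k\ne\emptyset$. Otherwise all later $z_i^S$ would be constant, although $c_k\ge1$. By Fact D.2, the number of choices for $S_k$ is at most
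$$\min\{2^{n_k}-1,\ 2^{n_k+2}e^{-n_k/200}\}.$$

**Combining the counts.** There is an absolute $\delta_0>0$ such that, for every integer $w\ge1$, both $2^{H(2/5)w}$ and $\min\{2^w-1,\,2^{w+2}e^{-w/200}\}$ are at most $2^{(1-2\delta_0)w}$.

If the layers with $c_k<2n_k/5$ contain at least $n/2$ neurons, choose the sets $S_k$ from first to last and use the forward count on those layers. Otherwise choose them from last to first and use the backward count on the layers with $c_k\ge2n_k/5$. On all remaining layers, use the trivial bound $2^{n_k}$.

Either way, at most $2^{(1-\delta_0)n}$ patterns carry the label. Summing over the labels proves part (b). ∎
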